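# Concurrent Counters with Schedule-Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized relaxed data structures give up accuracy to avoid contention. Alistarh, Brown, Kopinsky, Li and Nadiradze specify them through *distributional linearizability*, which lets each schedule induce its own error distribution. We ask whether a scalable counter can have one error distribution for all schedules.

Against an oblivious scheduler, it can. We give an $n$-thread counter, built from reads and compare-and-swap, in which every read returns the exact count at a linearization point plus a noise term. The noise terms are exactly independent and identically distributed, with expected magnitude $O(n\log n)$. A read takes four steps in expectation, $A$ increments take $O(A+n)$ expected steps in total, and accesses are spread over $n$ cells.

We prove that noise $\Omega(n\log n)$ is necessary for all counters with this access pattern: reads make few, well-spread probes, and increments retry short, well-spread attempts whose failures leave no trace. Our linearization points may depend on the noise. With such increments and non-writing reads, removing this dependence forces reads to take $\Omega(n)$ steps.

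## 1 Introduction

Suppose that $n$ threads share an approximate counter, and that a programmer needs to know how wrong it will be. A natural implementation is the *MultiCounter* of Alistarh et al. [1], which keeps $n$ cells. An increment inspects two random cells and raises the one that looked smaller. A read returns $n$ times a random cell. Against an oblivious scheduler, the error is $O(n\log^2 n)$, in expectation and with high probability [1].

The *distribution* of the error, however, is partly up to the scheduler. Perform two increments, breaking ties toward the first choice, and then read. If the increments ran one after the other, the read returns $2n$ with probability $n^{-3}$. If both inspected their cells before either wrote, that probability is $n^{-2}$. This kind of dependence is why distributional linearizability is defined one schedule at a time.

A simpler contract would say: *each read returns the true count plus an independent sample from a published distribution $D$*. The programmer could then compute exact confidence intervals, or average several reads, without reasoning about the cells. Can a scalable counter offer this contract? There are three obstacles.

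- A read sees only a few cells. Its output must nevertheless have the same distribution in all states with the same count, including very unlikely states. Adding large noise to an approximate answer achieves this only approximately.
- The cells change during a read, so its probes do not sample any single state.
- Overlapping reads interact. The duration and output of one read affect what its thread does next, and hence what another read sees.

**Contribution.** We formalize the contract as *$D$-linearizability* and determine its cost.

- We give a counter that is $D$-linearizable against an oblivious scheduler, where $D$ is a rounded logistic distribution of scale $\Theta(n\log n)$ (Theorem 6.1). Reads take four steps in expectation, and $A$ increments take $O(A+n)$ expected steps. The guarantee has no failure probability, and holds in infinite executions.
- We prove a matching $\Omega(n\log n)$ bound on the noise for counters with *spread* increments and constant-time *spread* reads (Definition 7.1, Theorem 7.1). These conditions restrict how memory is accessed, and allow arbitrary cell contents. The MultiCounter meets them and has expected error $O(n)$ in sequential executions [15]. Within this class, a fixed error distribution therefore costs a logarithmic factor, even without concurrency.
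- We show that two features of our counter are necessary, given spread increments and reads that do not write (Theorem 7.4). Reads must occasionally take $\Omega(n)$ steps. Moreover, if the noise must be independent of the count at the linearization point, then a read of the initial state always takes $\Omega(n)$ steps.

Unlike those of the MultiCounter, our increments have only an amortized step bound.

**Techniques.** The increments keep all cells within $O(\log n)$ of one another, with certainty. One probe therefore confines the count to an interval. Further probes act as flips of a coin whose bias $p$ is the position of the count in that interval. Turning these flips into an exact sample of "$p$ plus noise" is a *Bernoulli factory* problem, which we solve with a random term of a Taylor series.

The new difficulty is that $p$ rises while we sample it. We give the first and last flips half of the linear term each, and make all higher terms small. A rise of $\delta$ then moves every quantile of the output by between $0$ and $\delta$, which is precisely the freedom that the choice of linearization point provides. A martingale argument gives independence across reads.

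For the lower bound, we build an execution of $\Omega(n\log n)$ increments, each with a small causal past. Replaying these pasts separately shows that every increment must add a fixed amount to one additive function of the memory. That function is bounded by the expected length of a read.

## 2 Related Work

**Relaxed Specifications.** Henzinger et al. [8] introduced quantitative relaxations, and [1] added distributions on their costs. An earlier form of distributional linearizability [2, Appendix C] requires a concurrent structure to reproduce a given sequential process. Its authors conjecture that this is impossible for their priority queue process. We consider counters and are free to choose the distribution, so our results do not settle that conjecture.

Intermediate value linearizability, due to Rinberg and Keidar [16], lets a query return any value between two legal ones. It preserves sequential error *bounds*. We use the same idea of bracketing a concurrent answer, but obtain an exact joint *distribution*. Golab, Higham and Woelfel [7] showed that the freedom to choose linearization points matters for randomized programs. Theorem 7.4 concerns a related freedom, for the object's own randomness.

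**Randomized Load Balancing.** The MultiCounter is an asynchronous version of two-choice allocation [4, 15]. Los and Sauerwald [12] give tight bounds for several noisy and delayed versions. For example, with delays of at most $n$ allocations, the maximum load exceeds the average by $O(\log n/\log\log n)$. Walzer and Williams [17] find the exact limiting rank-error distribution of the sequential, deletion-only MultiQueue. These works do not give an error distribution that is invariant under scheduling.

Our increments raise only local minima of a graph. This rule is known from synchronizers [3] and from local search allocation [5].

**Bernoulli Factories.** Keane and O'Brien [10] characterized the functions of an unknown bias that can be simulated exactly, and Nacu and Peres [13] gave fast simulations of analytic functions. Dughmi et al. [6] studied larger output spaces. Fixing a random number of flips in advance is also a known device [11, 18]. These results assume that the bias stays fixed. Our addition is a factory whose response to a rising bias is compatible with linearizability.

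## 3 System Model

**Asynchronous Shared Memory.** There are $n\ge2$ threads and a collection of shared cells. A *step* consists of one atomic access to one cell, together with any local computation and sampling from discrete distributions. Our algorithm uses integer cells with `read` and `compare-and-swap` (CAS). The lower bounds allow arbitrary values and arbitrary single-cell primitives.

**Clients and the Scheduler.** Each thread runs a *client* program. It may flip coins, use other shared memory, and choose its calls based on earlier results. It accesses the counter only through `Increment` and `Read`. The scheduler is *oblivious*: it fixes in advance which thread takes each step $t=1,2,\dots$, and may stop scheduling a thread forever.

**Executions.** An operation is invoked at its first step and responds at its last. We require a read that receives infinitely many steps to complete almost surely. A configuration is *quiescent* if no operation is pending, and *reachable* if some finite execution leads to it with positive probability.

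A history of the exact counter is *linearizable* [9] if its operations can be placed at points within their intervals so that each read returns the number of increments placed before it. Pending operations may be omitted.

## 4 The NoiseCounter Algorithm

**Description.** The counter has $m\ge2$ cells $X[1],\dots,X[m]$, initially zero. The main case is $m=n$. The cells form a binary tree in which the parent of $i>1$ is $\lfloor i/2\rfloor$. Let $\mathrm{nbr}(i)$ list the neighbors of $i$, padded to length three with copies of $i$. Set

$$B=2\lfloor\log_2 m\rfloor,\qquad M=2Bm,\qquad \operatorname{round}(y)=\lfloor y+1/2\rfloor .$$

The diameter of the tree is at most $B$. Let $F(y)=1/(1+e^{-y/10})$ and $f=F'$. For $k\ge2$ and $p_1,\dots,p_k\in[0,1]$, define

$$h_k(y)=\frac{(-1)^k2^{k-1}}{k!}F^{(k)}(y),$$

$$G_k(y;p_1,\dots,p_k)=F(y)-\frac{p_1+p_k}{2}f(y)+p_1p_2\cdots p_k\,h_k(y).\tag{1}$$

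Lemma 6.4 shows that $G_k$ is a cumulative distribution function (CDF) in $y$.

**Algorithm 1: The NoiseCounter.**

```
function Increment()
    repeat                                // one attempt: five steps
        i ← random(1, m)
        v ← X[i].read()
        read the three cells of nbr(i), obtaining v1, v2, v3
        if min(v1, v2, v3) ≥ v then
            if X[i].CAS(v, v + 1) then return
        else
            X[i].read()                   // padding

function Read()
    a ← X[random(1, m)].read() − B
    draw K with Pr[K = k] = 2^(1−k) for k ≥ 2    // in the second step
    for j = 1, ..., K do
        v ← X[random(1, m)].read()
        b_j ← 1 if v ≥ a + random(1, 2B), else 0
    draw Y with CDF G_K( · ; b_1, ..., b_K)
    return m·a + round(M·Y)
```

An implementation only needs to sample the integer $\operatorname{round}(MY)$. The real number $Y$ is convenient for the analysis.

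**Relation to the MultiCounter.** Changing only the read would not suffice. For any $A$ and $i$, the MultiCounter sends its first $A$ increments to cell $i$ with positive probability. Suppose that some read routine, run on the zero array, returns $y$ without probing $i$ with probability $\varepsilon>0$. It does the same after those increments. If its error has distribution $D$ in every reachable state, then $D(y-A)\ge\varepsilon$ for all $A$, which is impossible. Such a routine must therefore probe every cell of the zero array.

## 5 Linearizability with a Fixed Noise Distribution

We name each potential read by its thread and its position among that thread's reads.

**Definition 5.1.** Let $D$ be a distribution on $\mathbb Z$. A counter is *$D$-linearizable* if, for every client and oblivious schedule, there are random variables $(Z_r)$, one per potential read and jointly distributed with the execution, such that:

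1. Almost surely, subtracting $Z_r$ from the output of each completed read $r$ gives a linearizable history of the exact counter.
2. For every $t\ge0$, conditioned on the first $t$ steps and their coins, the variables $Z_r$ of the reads not yet invoked are independent with distribution $D$.

We make three remarks.

1. Taking $t=0$ shows that all noise terms are i.i.d., including those of overlapping reads.
2. The definition implies the following property:

   $(\ast)$ *A read run alone from a reachable quiescent configuration with count $N$ returns $N+Z$, where $Z\sim D$.*

   For reads that write nothing and keep no state, independence of errors already forces this. Indeed, let $\pi(C)$ be the probability of output $y$ in a random configuration $C$ with count $N$. If two consecutive errors are i.i.d. with distribution $D$, then $\mathbb E\,\pi(C)=D(y-N)$ and $\mathbb E\,\pi(C)^2=D(y-N)^2$, so $\pi(C)$ is constant.
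3. As in ordinary linearizability, the linearization may be chosen in hindsight. A read's noise may be correlated with its duration and its linearization point. In particular, we do not claim that the noise terms remain i.i.d. when listed in linearization order. Section 7.2 examines the cost of removing the correlation with the linearization point.

## 6 Analysis of the NoiseCounter

Let $D_m$ be the distribution of $\operatorname{round}(M\zeta)$, where $\zeta$ has CDF $F$. It is symmetric, and $Z\sim D_m$ satisfies $\Pr[|Z|>z]\le2e^{-z/(10M)}$ for integers $z\ge0$. Hence $\mathbb E|Z|=O(m\log m)$.

**Theorem 6.1.** *For every client and oblivious schedule, the NoiseCounter with $m$ cells and $n$ threads has the following properties.*

*(a) It is $D_m$-linearizable.*

*(b) A read takes four steps in expectation, each on an independent, uniformly random cell.*

*(c) An increment attempt accesses any given cell with probability at most $4/m$. The expected number of increment steps until $A$ increments complete, or in the whole execution if fewer complete, is $O((1+n/m)(A+m))$.*

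Part (b) holds because $\mathbb EK=3$. The first claim of (c) holds because each cell has at most three neighbors. We prove the rest of (c) next, and then (a).

Write $x_i(t)$ for the value of $X[i]$ after step $t$, and let $N(t)=\sum_i x_i(t)$. This is the number of increments completed by step $t$.

### 6.1 Balance and Progress

**Lemma 6.2.** *In every execution, $|x_i(t)-x_j(t)|\le B$ for all $i,j,t$.*

*Proof.* Cells never decrease. When a CAS raises a cell from $v$ to $v+1$, all its neighbors have been observed to be at least $v$, and so they still are. Adjacent cells therefore always differ by at most one, and the diameter is at most $B$. ∎

**Lemma 6.3.** *The step bound in Theorem 6.1(c) holds.*

*Proof.* Order the completed attempts by their last steps, and group them into *epochs* of $n+m$ attempts. An epoch begins just after the previous one ends. Call an attempt *fresh* if it starts and ends in the same epoch. At most $n$ attempts are pending when an epoch begins, so a completed epoch contains at least $m$ fresh attempts.

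An attempt always takes five steps and changes nothing before the last. We may therefore reveal its index only at its last step, when its freshness is already determined. Condition on what has been revealed when an epoch begins, and let $x$ be the array at that time. The probability that the epoch completes without a fresh attempt at $i$ is at most $(1-1/m)^m\le1/e$.

Let $\ell_i$ be the minimum of $x$ over $i$ and its neighbors. A fresh attempt at $i$ leaves $X[i]\ge\ell_i+1$. Indeed, either it reads a value above $\ell_i$, or it reads $\ell_i$ and performs the CAS. That CAS fails only if the cell has already risen.

Let $\Phi_j=\sum_i16^{-X[i]}$ at the end of epoch $j$, with $\Phi_0=m$, and set $\Phi_j=0$ if that epoch never completes. Since $\sum_i16^{-\ell_i}\le4\sum_i16^{-x_i}$,

$$\mathbb E\,\Phi_{j+1}\le\Big(\frac1e+\frac4{16}\Big)\mathbb E\,\Phi_j\le\frac58\,\mathbb E\,\Phi_j .$$

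If epoch $j$ ends with count at most $A$, convexity gives $\Phi_j\ge m16^{-A/m}$. By Markov's inequality, this has probability at most $16^{A/m}(5/8)^j$. Since $(5/8)^6<1/16$, the number $J$ of such epochs satisfies $\mathbb EJ\le6\lceil A/m\rceil+5/3$. At most $(J+1)(n+m)+n$ attempts begin before the $A$-th increment completes. ∎

### 6.2 Modeling a Concurrent Read

Consider a read whose steps occur at times $t_0<t_1<\dots<t_K$. By Lemma 6.2, all cells lie in $[a,a+2B]$ at time $t_0$. For $t\ge t_0$, put

$$p(t)=\frac1M\sum_{i=1}^m\min\{x_i(t)-a,\ 2B\}.$$

This is the probability that a probe at time $t$ produces the bit $1$. It lies in $[0,1]$ and is nondecreasing in $t$. Moreover, $ma+Mp(t)$ is an integer, and

$$N(t_0)\le ma+Mp(t)\le N(t).\tag{2}$$

The read thus flips coins with biases $p_j=p(t_j)$, where $p_1\le\dots\le p_K$. Our goal is to find a variable $\zeta$ with CDF $F$ such that $p_1+\zeta\le Y\le p_K+\zeta$.

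### 6.3 Properties of the Factory

**Lemma 6.4.** *For $k\ge2$, we have $|h_k|\le5^{1-k}f$. Each function in (1) is a CDF with density between $0.84f$ and $1.16f$. Furthermore, for every $p\in[0,1]$,*

$$\sum_{k\ge2}2^{1-k}G_k(y;p,\dots,p)=F(y-p).\tag{3}$$

*Proof.* We have $f=F(1-F)/10$ and $f'=f(1-2F)/10$, so $|f'|\le f/10$. Also,

$$10\,\big(F^i(1-F)^j\big)'=iF^i(1-F)^{j+1}-jF^{i+1}(1-F)^j .$$

By induction, $10^kF^{(k)}$ is a combination of terms $F^i(1-F)^j$ with $i,j\ge1$ and $i+j=k+1$, whose coefficients have absolute sum at most $k!$. Hence

$$|F^{(k)}|\le k!\,10^{1-k}f .\tag{4}$$

This gives $|h_k|\le5^{1-k}f$ and $|h_k'|\le(k+1)5^{1-k}f/10\le0.06f$. The derivative of (1) therefore differs from $f$ by at most $0.16f$. Since $f$ vanishes at $\pm\infty$, the limits of (1) are $0$ and $1$.

The left side of (3) equals $\sum_{k\ge0}(-p)^kF^{(k)}(y)/k!$. By (4), the remainder of this Taylor series tends to zero. ∎

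Identity (3) handles a read that runs alone. The next lemma handles concurrent increments.

**Lemma 6.5.** *Let $0\le p_1\le\dots\le p_k\le1$ and $\delta=p_k-p_1$. Write $G=G_k(\cdot\,;p_1,\dots,p_k)$ and $G^\circ=G_k(\cdot\,;p_1,\dots,p_1)$. Then, for all $y$,*

$$G^\circ(y-\delta)\le G(y)\le G^\circ(y).$$

*Proof.* By (1),

$$G^\circ(y)-G(y)=\frac\delta2f(y)-(p_1p_2\cdots p_k-p_1^k)\,h_k(y).$$

Changing one factor at a time gives $0\le p_1\cdots p_k-p_1^k\le(k-1)\delta$. Since $(k-1)5^{1-k}\le0.2$,

$$0.3\,\delta f(y)\le G^\circ(y)-G(y)\le0.7\,\delta f(y).$$

On the other hand, $|f'|\le f/10$ implies $f(u)\ge e^{-0.1}f(y)$ for $u\in[y-\delta,y]$. Lemma 6.4 now gives

$$G^\circ(y)-G^\circ(y-\delta)\ge0.84\,e^{-0.1}\,\delta f(y)\ge0.75\,\delta f(y).$$

The last two displays prove the claim. ∎

### 6.4 Main Argument

For a completed read $r$, let $G$ and $G^\circ$ be as in Lemma 6.5, for its biases $p_1,\dots,p_K$. Both are continuous and strictly increasing. Define

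$$Y^\circ=(G^\circ)^{-1}(G(Y)),\qquad Z_r=\operatorname{round}\big(M(Y^\circ-p_1)\big).$$

Informally, $Y^\circ$ is what the read would have drawn had the memory frozen at time $t_1$. It is used only in the analysis.

**Lemma 6.6.** *These variables satisfy condition 1 of Definition 5.1.*

*Proof.* Lemma 6.5 gives $Y^\circ\le Y\le Y^\circ+p_K-p_1$. As $Mp_1$ and $Mp_K$ are integers,

$$Mp_1+Z_r\le\operatorname{round}(MY)\le Mp_K+Z_r .$$

By (2), the output minus $Z_r$ is an integer in $[N(t_0),N(t_K)]$. The count moves in unit steps, so this integer equals $N(t)$ for some $t\in[t_0,t_K]$. Linearize the read at that time, after step $t$ takes effect. Linearize each increment at its successful CAS. ∎

It remains to find the joint distribution of the noise terms. For each potential read $r$ and time $t$, define a distribution $\nu_r^t$ on $\mathbb Z$ as follows.

- Before $r$ takes its second step, $\nu_r^t=D_m$.
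- From its second step until just before its last, $\nu_r^t$ is the distribution of $\operatorname{round}(M(Y'-p_1))$, where $Y'$ has CDF $G_K(\cdot\,;p_1,\dots,p_1)$.
- From its last step on, $\nu_r^t$ is the point mass at $Z_r$.

The second and last steps are distinct because $K\ge2$. For reads that never complete, draw the $Z_r$ from their final distributions $\nu_r^\infty$, independently given the execution.

Fix a time $t^*$, and call a read *late* if it is not invoked in the first $t^*$ steps. For $t\ge t^*$, let $\mathcal F_t$ record all coins of the first $t$ steps, with one exception: the loop indices and thresholds of late reads still pending at time $t$ stay hidden.

These hidden coins affect nothing until their read responds, since the read does not write and its length is fixed by $K$. So $\mathcal F_t$ determines the memory contents, invocations and responses up to time $t$. Given $\mathcal F_t$, the hidden coins remain independent and uniform.

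**Lemma 6.7.** *For each late read $r$ and each $z\in\mathbb Z$, the sequence $(\nu_r^t(z))_{t\ge t^*}$ is a martingale with respect to $(\mathcal F_t)$.*

*Proof.* The sequence changes only at the second and last steps of $r$. Whether step $t$ is one of these is determined by $\mathcal F_{t-1}$.

At the second step, $p_1$ is determined by $\mathcal F_{t-1}$, and $K$ is fresh. By (3), averaging over $K$ gives $Y'-p_1$ the CDF $F$. Thus the conditional expectation of $\nu_r^t$ is $D_m=\nu_r^{t-1}$.

At the last step, $K$ and $p_1,\dots,p_K$ are determined by $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the bits $b_j$ are independent with means $p_j$. Since (1) is multilinear, the conditional CDF of $Y$ is $G$. Hence $G(Y)$ is uniform on $(0,1)$, and $Y^\circ$ has CDF $G^\circ$. The conditional distribution of $Z_r$ is therefore $\nu_r^{t-1}$. ∎

**Endgame.** Take a finite set $R$ of late reads and integers $(z_r)_{r\in R}$. Let

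$$\Pi_t=\prod_{r\in R}\nu_r^t(z_r).$$

At most one factor can change at step $t$, and $\mathcal F_{t-1}$ determines which. By Lemma 6.7, $\Pi_t$ is a bounded martingale. Its limit is $\Pr[Z_r=z_r\text{ for all }r\in R\mid\mathcal F_\infty]$. Therefore

$$\Pr[Z_r=z_r\text{ for all }r\in R\mid\mathcal F_{t^*}]=\Pi_{t^*}=\prod_{r\in R}D_m(z_r).$$

As $\mathcal F_{t^*}$ records the first $t^*$ steps in full, this is condition 2 of Definition 5.1. The proof of Theorem 6.1 is complete. ∎

Independence lets a client trade time for accuracy.

**Corollary 6.8.** *Replace each read by $s$ consecutive reads, and return the floor of their average. The resulting counter is $D$-linearizable for a distribution $D$ of expected magnitude $O(1+m\log m/\sqrt s)$.*

*Proof.* Write the outputs as $V_j+Z_j$, where $V_1\le\dots\le V_s$ are the counts at their linearization points. Use bars for averages. The integer $\lfloor\bar V+\bar Z\rfloor-\lfloor\bar Z\rfloor$ lies in $[V_1,V_s]$, so it is the count at some time during the operation. Take $\lfloor\bar Z\rfloor$ as the noise. Distinct operations use disjoint blocks of the original noise terms, which have mean zero and variance $O(M^2)$. ∎

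## 7 Lower Bounds

We now show that the noise cannot be reduced without changing the access pattern. Fix a constant $\kappa\ge2$.

**Definition 7.1.** A counter has *spread increments* if an increment repeats attempts until one succeeds, and:

- **(I1)** An attempt run alone from a reachable quiescent configuration takes at most $\kappa$ steps, and accesses any given cell with probability at most $\kappa/n$. If it fails, it changes neither shared memory nor its thread's local state.
- **(I2)** If attempts are run one at a time from the initial configuration, by threads in any fixed order, then for every $A\ge1$ the expected number of attempts until $A$ succeed is at most $\kappa A$.

It has *spread reads* if reads do not modify shared memory, and a read run alone from a reachable quiescent configuration satisfies:

- **(R1)** Each step, conditioned on the earlier ones, accesses any given cell with probability at most $\kappa/n$.
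- **(R2)** The read takes more than $n^{1/8}$ steps with probability at most $n^{-2}$.

For a suitable $\kappa$ and large $n$, the MultiCounter meets these conditions, and so does the NoiseCounter with $m=n$. For the latter, (I2) follows from Lemma 6.3 when $A>n/2$. When $A\le n/2$, at least half of the cells are zero throughout, and an attempt on a zero cell succeeds.

### 7.1 The Noise Is Optimal

**Theorem 7.1.** *Let $n$ be sufficiently large in terms of $\kappa$. Suppose that a $D$-linearizable counter has spread increments and spread reads, and that a read run alone from the initial configuration takes $s$ steps in expectation. Then the median of $|Z|$, for $Z\sim D$, is $\Omega(n\log n/s)$. The implied constant depends only on $\kappa$.*

The proof uses only property $(\ast)$ and sequential executions. Threads $1,\dots,n-1$ increment, and thread $n$ reads. Put $L=\lfloor n^{1/8}\rfloor$.

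In a sequential execution, an increment *depends* on every earlier increment with which it shares a thread or a cell. Its *past* consists of itself and everything on which it depends transitively. A set of increments is *closed* if it contains the past of each member.

A closed set can be *replayed* by running only its members, in their original order and with their original coins. By induction, each of them sees and writes the same values as before. The resulting configuration is therefore reachable.

**Lemma 7.2.** *There is a sequential execution of positive probability with $A=\Theta(n\log n)$ increments, in which every increment succeeds at its first attempt and has a past of size at most $L$.*

*Proof.* Run $T=\lfloor n\ln n/(32\kappa^2)\rfloor$ attempts one at a time, each by a uniformly random thread among the first $n-1$. Treat each thread's local state as an additional cell. An attempt then accesses at most $2\kappa$ cells, and any given cell with probability at most $\kappa/n$.

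Give each cell $v$ a weight $\omega_v$, initially zero. The weight $\omega(e)$ of an attempt $e$ is one plus the total weight of the cells it accesses. If $e$ succeeds, set the weights of those cells to $\omega(e)$. Among successful attempts, $\omega(e)$ bounds the size of the past of $e$, and weights increase along dependencies.

Let $\Psi=n+\sum_v\omega_v$. Given the history, the next attempt has expected weight at most

$$1+\frac\kappa n(\Psi-n)\le\frac{\kappa\Psi}n .$$

It raises $\Psi$ by at most $2\kappa$ times its weight. Throughout the experiment, then,

$$\mathbb E\Psi\le n(1+2\kappa^2/n)^T\le n^{17/16}.$$

So each attempt has weight above $n^{1/8}$ with probability at most $\kappa n^{-1/16}$. With probability at least $3/4$, there are at most $4\kappa Tn^{-1/16}$ such attempts. By (I2) and Markov's inequality, with probability at least $1/2$ there are at least $\lfloor T/(2\kappa)\rfloor$ successes.

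Fix an outcome of positive probability in which both events hold. Delete the failed attempts, which had no effect. The successes of weight at most $L$ form a closed set whose size lies between $T/(3\kappa)$ and $T$ for large $n$. Replay this set. ∎

Let $w$ be the least integer with $\Pr[|Z|\le w]\ge1/2$, and let $W=w+L$. Let $g$ be the function that is $0$ below $-W$, is $1$ above $W$, and is linear in between. Put $\gamma(j)=\mathbb E\,g(j+Z)$. If $|Z|\le w$ and $1\le j\le L$, then both $j-1+Z$ and $j+Z$ lie in $[-W,W]$. Hence

$$\gamma(j)-\gamma(j-1)\ge\frac1{4W}\qquad(1\le j\le L).\tag{5}$$

For any memory contents $x$, reachable or not, run the read alone on $x$. Let $\varphi(x)$ be $g$ of its output if it returns within $L$ steps, and $0$ otherwise. We use the same coins for all $x$.

Write $x^0$ for the initial memory, and $x^0[v\leftarrow\alpha]$ for $x^0$ with cell $v$ set to $\alpha$. Define

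$$u_v(\alpha)=\mathbb E\big[\varphi(x^0[v\leftarrow\alpha])-\varphi(x^0)\big],\qquad U(x)=\sum_vu_v(x_v).$$

Changing cell $v$ matters only if the run on $x^0$ reads $v$ within $L$ steps. Summing over $v$ gives

$$U(x^0)=0,\qquad |U(x)|\le\min\{s,L\}\quad\text{for all }x.\tag{6}$$

The next lemma says that, near $x^0$, the function $U$ tracks the count.

**Lemma 7.3.** *If memory contents $x$ are reached by $j\le L$ sequential increments of threads $1,\dots,n-1$, then*

$$U(x)=\gamma(j)-\gamma(0)\pm O(n^{-11/8}).$$

*Proof.* Let $S$ be the set of cells where $x$ differs from $x^0$, so $|S|\le\kappa L$. Truncate all runs after $L$ steps. Let $E$ be the event that the run on $x^0$ or the run on $x$ makes at least two accesses to $S$. By (R1),

$$\Pr[E]\le2\binom L2\Big(\frac{\kappa|S|}n\Big)^2\le\frac{\kappa^4L^4}{n^2}.$$

Outside $E$, we claim that

$$\varphi(x)-\varphi(x^0)=\sum_{v\in S}\big(\varphi(x^0[v\leftarrow x_v])-\varphi(x^0)\big).$$

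If the run on $x^0$ avoids $S$, all the runs coincide. Otherwise it accesses $S$ exactly once, at some cell $v$. The run on $x$ agrees with it up to that access and makes no other access to $S$. It therefore coincides with the run on $x^0[v\leftarrow x_v]$, and all other terms of the sum vanish. This proves the claim.

On $E$, the two sides differ by at most $|S|+1$. Their expectations thus differ by $O(L^5/n^2)=O(n^{-11/8})$. Finally, $(\ast)$ and (R2) show that $\mathbb E\varphi(x)$ and $\mathbb E\varphi(x^0)$ are within $n^{-2}$ of $\gamma(j)$ and $\gamma(0)$, respectively. ∎

*Proof of Theorem 7.1.* Let $e_1,\dots,e_A$ be the execution of Lemma 7.2, and let $x^i$ be the memory after $e_i$.

Replay the past of $e_i$, which has some size $j\le L$ and ends with $e_i$. In the replay, $e_i$ changes the same cells, from the same old values to the same new values, as in the full execution. Since $U$ is a sum over cells, $e_i$ changes $U$ by the same amount in both. Apply Lemma 7.3 just before and just after $e_i$ in the replay. By (5),

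$$U(x^i)-U(x^{i-1})\ge\frac1{4W}-O(n^{-11/8}).$$

Summing over $i$ and using (6) gives

$$\frac A{4W}\le\min\{s,L\}+O(An^{-11/8})\le2\min\{s,L\}$$

for large $n$. Thus $W\ge A/(8s)$, and also $W\ge A/(8L)\ge2L$. It follows that $w=W-L\ge A/(16s)=\Omega(n\log n/s)$. ∎

### 7.2 Two Stronger Requirements

One might want reads of fixed length. One might also want the noise to behave as if it were drawn after the linearization point had been chosen.

To express the second requirement, consider a client that performs a fixed set of increments and one read, under a schedule that gives the reader infinitely many steps. Write the output as $V+Z$, where $V$ is the count at the linearization point. Call a $D$-linearizable counter *blind* if $Z$ can always be chosen so that, given the coins of the increments, it has distribution $D$ and is independent of $V$. An atomic counter that adds fresh noise is blind.

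**Theorem 7.4.** *Consider a $D$-linearizable counter with spread increments, whose reads do not modify shared memory. Let $d=\lfloor n/\kappa^3\rfloor\ge1$. Whatever $D$ is:*

*(a) From some reachable quiescent configuration, a read run alone takes at least $d$ steps with positive probability.*

*(b) If the counter is blind, a read run alone from the initial configuration takes at least $d$ steps almost surely.*

*Proof.* By (I1) and (I2), each thread's attempt from the initial configuration succeeds with probability at least $1/\kappa$. Suppose that we have chosen successful attempts for $j<d$ threads. The next thread's attempt meets one of their cells with probability at most $\kappa^2j/n<1/\kappa$. We can therefore choose successful attempts of positive probability for threads $1,\dots,d$ that access pairwise disjoint cells.

For $S\subseteq[d]$, let $x^S$ be the memory after running the chosen attempts of the threads in $S$. We use two facts.

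First, each cell of $x^S$ depends on at most one coordinate of the indicator vector of $S$. Suppose that a procedure learns about $S$ only through fewer than $d$ probes of $x^S$. For fixed coins it is a decision tree of depth less than $d$, so its output probabilities $\mu_S(y)$ are polynomials of degree less than $d$ in that vector (as in [14]). Hence

$$\sum_{S\subseteq[d]}(-1)^{|S|}\mu_S=0.\tag{7}$$

Second, the translates $D^{+\ell}=D(\cdot-\ell)$, for $0\le\ell\le d$, are linearly independent. Indeed, if $\sum_\ell c_\ell D^{+\ell}=0$, then $\widehat D(\theta)\sum_\ell c_\ell e^{\mathrm i\ell\theta}=0$ for all $\theta$. The characteristic function $\widehat D$ is nonzero near $0$, so every $c_\ell$ is zero.

For (a), suppose that the read almost surely takes fewer than $d$ steps on every $x^S$. By $(\ast)$, its output distribution is $\mu_S=D^{+|S|}$. Then (7) contradicts linear independence.

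For (b), use the following schedule for each $S$, giving each increment as many steps as its chosen attempt needs. Run the increments in $S$, then $d-1$ steps of the read, then the remaining increments, and then the read forever. Condition on all increments using their chosen coins.

After its first $d-1$ steps, the read sees $x^{[d]}$ regardless of $S$. Its output distributions therefore satisfy (7). By blindness,

$$\mu_S=\sum_{\ell=|S|}^{d}\Pr\nolimits_S[V=\ell]\;D^{+\ell}.$$

The translate $D^{+0}$ appears only for $S=\emptyset$. Linear independence and (7) give $\Pr_\emptyset[V=0]=0$. But when $S=\emptyset$, a read that finishes within $d-1$ steps precedes all increments and has $V=0$. This event therefore has probability zero. ∎

## 8 Conclusions and Future Work

Against an oblivious scheduler, a counter with constant-time reads and spread accesses can have exactly i.i.d. errors from one fixed distribution. Under the conditions of Definition 7.1, the optimal magnitude of those errors is $\Theta(n\log n)$.

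We have not optimized constants or measured performance. It remains open whether every individual increment can take constant expected time, and whether the guarantee can survive an adaptive scheduler. Theorem 7.1 also leaves open whether constant-time reads can reach noise $O(n)$ by probing correlated locations, such as a cell and its neighbors, which (R1) excludes.

## References

[1] D. Alistarh, T. Brown, J. Kopinsky, J. Z. Li, G. Nadiradze. Distributionally linearizable data structures. SPAA 2018. Bounds are quoted from arXiv:1804.01018.

[2] D. Alistarh, J. Kopinsky, J. Li, G. Nadiradze. The power of choice in priority scheduling. PODC 2017. arXiv:1706.04178.

[3] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.

[4] Y. Azar, A. Broder, A. Karlin, E. Upfal. Balanced allocations. *SIAM J. Comput.*, 1999.

[5] P. Bogdan, T. Sauerwald, A. Stauffer, H. Sun. Balls into bins via local search. SODA 2013. arXiv:1207.2125.

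[6] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC 2017. arXiv:1703.04143.

[7] W. Golab, L. Higham, P. Woelfel. Linearizable implementations do not suffice for randomized distributed computation. STOC 2011.

[8] T. Henzinger, C. Kirsch, H. Payer, A. Sezgin, A. Sokolova. Quantitative relaxation of concurrent data structures. POPL 2013.

[9] M. Herlihy, J. Wing. Linearizability: a correctness condition for concurrent objects. *ACM TOPLAS*, 1990.

[10] M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.

[11] J. Koskela, T. Karvonen, K. Łatuszyński, D. Spanò. A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.

[12] D. Los, T. Sauerwald. Balanced allocations with the choice of noise. PODC 2022. arXiv:2206.07503.

[13] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

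[14] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[15] Y. Peres, K. Talwar, U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms*, 2015.

[16] A. Rinberg, I. Keidar. Intermediate value linearizability: a quantitative correctness criterion. DISC 2020. arXiv:2006.12889.

[17] S. Walzer, M. Williams. A simple yet exact analysis of the MultiQueue. arXiv:2410.08714.

[18] J. Wästlund. Functions arising by coin flipping. Technical report, KTH, 1999.
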